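# Near-Orthogonal Edits, Arbitrary Order: A Threshold for Fine-Tuning Spillover

Claude

*Autonomous unpublished manuscript*

## Abstract

Awasthi, Gupta, Kumar and Vijayaraghavan showed that lazy least-squares fine-tuning by full-batch gradient descent must change a model on any population whose tangent kernel overlaps the fine-tuning tangent space. In practice, examples are presented a few at a time, and someone chooses their order. We ask whether a well-chosen order can avoid this *spillover*.

For smooth scalar-output models, we locate the point at which the answer changes, up to a factor of $\log\log m$. Let $\varepsilon$ be the spectral distance from the tangent Gram matrix of the $m$ examples to the identity. If $\varepsilon\le c/\log m$, the spillover bound holds for every order and batching with step sizes in $[0,1]$ that give each example infinite total weight. The edit must be smaller by a factor of $\log m$ than for gradient descent, and this factor is necessary. With $\varepsilon=O(\log\log m/\log m)$, we construct a model with constant overlap and curvature $e^{-\sqrt m}$ on which some order fits a constant-size edit with zero spillover.

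## 1 Introduction

Fine-tuning on a few examples can change a model's behavior far from those examples. Awasthi et al. (2026) give a geometric reason. In the lazy regime, gradient descent (GD) stays close to the span of the examples' gradients. If an evaluation population is sensitive to every direction in that span, then fitting the examples must disturb the population.

Their proof uses the geometric decay of the residuals under GD, and they expect it to extend to algorithms with similar guarantees. Stochastic gradient descent (SGD) with a freely chosen order has no such guarantee. A curriculum may postpone some examples for a long time while returning to others repeatedly. Order is also known to matter empirically (Shumailov et al., 2021). This leads to our question:

> *When is spillover forced by the examples themselves, whatever order they are presented in?*

**Geometric Framework.** We keep the notions of spillover and tangent-space overlap from Awasthi et al., and allow an arbitrary training schedule. The relevant new quantity is the *orthogonality defect* $\varepsilon=\|J_0J_0^\top-I\|_{\rm op}$, where $J_0$ is the fine-tuning Jacobian at the pre-trained parameters. We measure curvature by the Lipschitz constant $\beta_S$ of this Jacobian. For GD, constant overlap and a small constant $\beta_S$ force spillover for every $\varepsilon\le1/2$.

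**Main Result.** For arbitrary schedules, there is an abrupt transition inside this well-conditioned range.

**Theorem 1** (Theorems 7 and 10, Informal)**.** *Consider least-squares fine-tuning of a smooth scalar-output model on $m$ examples, with an edit of constant norm and constant tangent-space overlap. Suppose the population kernel is bounded and the population curvature is small.*

1. *If $\varepsilon$ and $\beta_S$ are at most $c/\log m$, then every schedule (Definition 2) fits the edit and causes constant spillover.*
2. *For large $m$, there is an instance with $\varepsilon\le C\log\log m/\log m$ and $\beta_S\le e^{-\sqrt m}$ on which SGD, in a suitable order, fits the edit with zero spillover.*

The first part cannot be proved by bounding the length of the trajectory, as is done for GD. Even under its hypotheses, the trajectory can have length $\exp(\Omega(m/\log^2m))$ (Remark 13). We instead control how much the trajectory moves at each spatial scale.

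**Summary of Contributions.**

- We extend the spillover lower bound to all schedules when $\varepsilon\le c/\log m$, at the cost of a factor $\log m$ in the size of the edit (Section 3).
- We show that this factor is necessary, even for orthonormal gradients in cyclic order (Section 4.1).
- We construct an almost linear model with $\varepsilon=O(\log\log m/\log m)$ on which the order steers SGD far from the tangent space, in any chosen direction (Sections 4.2 and 4.3).

Appendix A discusses related work. Appendix B verifies the hypotheses of the lower bound for first-layer fine-tuning of two-layer networks on random inputs.

## 2 A Geometric Framework

Let $f_\theta$ be a scalar-output model with parameters $\theta\in\mathbb R^n$ and pre-trained parameters $\theta_0$. The fine-tuning set is $S=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge2$. Write $r(\theta)=(f_\theta(x_i)-y_i)_{i\le m}$ for the residual and $J(\theta)\in\mathbb R^{m\times n}$ for its Jacobian. Any output scaling is absorbed into $f$. Put
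$$J_0=J(\theta_0),\qquad R=\|r(\theta_0)\|,\qquad \Delta_{\rm lin}=-J_0^{+}r(\theta_0).$$
Thus $\Delta_{\rm lin}$ is the shortest update that fits the linearized model. Norms are Euclidean for vectors and operator norms for matrices. The letters $c,C$ denote positive universal constants, and $\circ$ is the entrywise product.

**Definition 2** (Schedule)**.** *A* schedule *is a sequence $\eta_0,\eta_1,\ldots\in[0,1]^m$ with $\sum_t\eta_{t,i}=\infty$ for every $i$. It produces the iterates*
$$\theta_{t+1}=\theta_t-J(\theta_t)^\top(\eta_t\circ r_t),\qquad r_t=r(\theta_t).\tag{1}$$

This covers GD, mini-batches, reweighting and varying step sizes. *SGD with step size $\eta$* is the case $\eta_t=\eta e_{i_t}$, where the *order* $i_0,i_1,\ldots$ contains each index infinitely often. A statement about all schedules also covers those chosen adaptively with knowledge of the evaluation distribution.

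**Spillover and Overlap.** The *fine-tuning tangent space* is the row span of $J_0$, with orthogonal projection $\Pi_S$. For an input distribution $D_{\rm eval}$, let $K_{\rm eval}=\mathbb E_x[\nabla f_{\theta_0}(x)\nabla f_{\theta_0}(x)^\top]$ and $\Lambda^2=\|K_{\rm eval}\|$. Gradients are taken in $\theta$.

**Definition 3** (Awasthi et al., 2026)**.** *The* spillover loss *and the* tangent-space overlap *are given by*
$$\mathrm{Spill}(\widehat\theta)=\tfrac12\,\mathbb E_{x\sim D_{\rm eval}}\big(f_{\widehat\theta}(x)-f_{\theta_0}(x)\big)^2,\qquad \gamma_{\rm ov}^2=\min_{v\in\mathrm{Im}(\Pi_S),\ \|v\|=1}v^\top K_{\rm eval}v.$$

**Definition 4** (Orthogonality Defect)**.** *The examples have* defect *at most $\varepsilon$ if $\|J_0J_0^\top-I\|\le\varepsilon$.*

Gradients of unequal length can first be normalized. Dividing the $i$th residual by $a_i$ and multiplying $\eta_{t,i}$ by $a_i^2$ leaves (1) unchanged.

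## 3 Main Result

**Intuition in the Linear Setting.** For a linear model, every update lies in the tangent space. Any interpolating limit is therefore $\theta_0+\Delta_{\rm lin}$, whatever the schedule, and its spillover is at least $\frac12\gamma_{\rm ov}^2\|\Delta_{\rm lin}\|^2$.

**Challenges in the Non-Linear Setting.** With curvature, a loop in the tangent space can displace the parameters perpendicularly by about $\beta_S$ times the area it encloses. We must show that no schedule accumulates much area, although it has unlimited time. We use the following smoothness conditions.

**Assumption 5** (Local Smoothness)**.** *For all $\theta,\theta'\in\mathcal B(\theta_0,\rho_0)$,*
$$\|J(\theta)-J(\theta')\|\le\beta_S\|\theta-\theta'\|,\qquad \mathbb E_{x\sim D_{\rm eval}}\|\nabla f_\theta(x)-\nabla f_{\theta_0}(x)\|^2\le\beta^2\|\theta-\theta_0\|^2.$$

Awasthi et al. state the first condition only for $\theta'=\theta_0$. For defect at most $1/2$, their Theorem 7 says that GD with a small constant step size satisfies
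$$R\le c\min\Big\{\rho_0,\ \frac{\gamma_{\rm ov}}{\Lambda\beta_S},\ \frac{\gamma_{\rm ov}}{\beta}\Big\}\quad\Longrightarrow\quad \mathrm{Spill}(\widehat\theta)\ge c\,\gamma_{\rm ov}^2R^2.\tag{2}$$

**Measuring a Path at Each Scale.** A *path* is a finite sequence $x=(x_0,\dots,x_T)$ of vectors or matrices, with the convention $x_{-1}=0$. Let $\|x\|_\infty=\max_t\|x_t\|$ and $V(x)=\sum_{t=0}^T\|x_t-x_{t-1}\|$. For integers $k\ge0$, define the norm
$$\|x\|_{(k)}=\min_{x=x'+x''}\ 2^{-k}V(x')+2^k\|x''\|_\infty .$$
This is a rescaled $K$-functional between paths of bounded variation and bounded paths (Bergh and Peetre, 1974; Pisier and Xu, 1988). We need four elementary properties.

- **(P1)** $\|x\|_{(0)}=\|x\|_\infty$, $\ \|x\|_{(k+1)}\le2\|x\|_{(k)}$, and $\|x\|_{(k)}\le2^{-k}V(x)$.
- **(P2)** Suppose $x$ lies in a Euclidean ball centered at $0$, on which $\Phi$ is $\lambda$-Lipschitz with $\Phi(0)=0$. Then $\|\Phi(x)\|_{(k)}\le\lambda\|x\|_{(k)}$. To see this, extend $\Phi$ by projecting onto the ball, and split $\Phi(x)=\Phi(x')+(\Phi(x)-\Phi(x'))$.
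- **(P3)** The increments of $x$ over any $4^k$ non-overlapping time intervals have total norm at most $2^{k+1}\|x\|_{(k)}$.
- **(P4)** Appending a copy of the last value does not increase $\|x\|_{(k)}$.

A schedule acts on paths in $\mathbb R^m$ through the linear operator
$$(\mathcal Tg)_0=0,\qquad(\mathcal Tg)_{t+1}=(\mathbf 1-\eta_t)\circ(\mathcal Tg)_t+\eta_t\circ g_t .$$
This operator can enlarge either $V$ or $\|\cdot\|_\infty$ by a factor of $\sqrt m$. Our key lemma shows that it mixes only $O(\log m)$ scales, each with bounded weight. Let $L=\lceil\log_2m\rceil$.

**Lemma 6** (Schedules Mix Few Scales)**.** *For every schedule, every path $g$ in $\mathbb R^m$ and every $k\ge0$,*
$$\|\mathcal Tg\|_\infty\le\sqrt m\,\|g\|_\infty,\qquad V(\mathcal Tg)\le\sqrt m\,V(g),\qquad\|\mathcal Tg\|_{(k)}\le4\sqrt{\|g\|_\infty V(g)}.\tag{3}$$
*Consequently,*
$$\|\mathcal Tg\|_{(k)}\le12\sum_{j\ge0,\ |j-k|\le L}\|g\|_{(j)}.\tag{4}$$

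*Proof.* The operator $\mathcal T$ is affine in each $\eta_{t,i}$ separately. It is therefore a convex combination of operators with all $\eta_{t,i}\in\{0,1\}$, and it suffices to prove (3) for these. In that case $(\mathcal Tg)_{t,i}=g_{\tau_i(t),i}$ for nondecreasing functions $\tau_i\ge-1$. The first two bounds follow by treating the coordinates separately.

For the third bound, let $\psi(a)=a|a|$. For real $a,b$,
$$\tfrac12(a-b)^2\le|\psi(a)-\psi(b)|\le(|a|+|b|)\,|a-b|.$$
Take any times $-1\le t_0<t_1<\cdots$. Monotonicity of the $\tau_i$ and the Cauchy–Schwarz inequality give
$$\sum_l\|(\mathcal Tg)_{t_{l+1}}-(\mathcal Tg)_{t_l}\|^2\le2\sum_{t,i}|\psi(g_{t,i})-\psi(g_{t-1,i})|\le4\|g\|_\infty V(g)=:Q^2.$$
Start with $t_0=-1$, and let $t_{l+1}$ be the first later time at which $\mathcal Tg$ is more than $2^{-k}Q$ from its value at $t_l$. Freeze the path between these times. The frozen path is within $2^{-k}Q$ of $\mathcal Tg$. Its jumps exceed $2^{-k}Q$ and their squares sum to at most $Q^2$, so its variation is at most $2^kQ$. Hence $\|\mathcal Tg\|_{(k)}\le2Q$.

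To prove (4), let $g=g_j'+g_j''$ be an optimal split at scale $j$, with $g_0'=0$. Put $j_0=\max(k-L,0)$, $j_1=k+L$ and $h_j=g'_{j+1}-g'_j=g''_j-g''_{j+1}$. Then
$$g=g'_{j_0}+\sum_{j_0\le j<j_1}h_j+g''_{j_1}.$$
Since $2^L\ge\sqrt m$, the first two bounds in (3) give $\|\mathcal Tg'_{j_0}\|_{(k)}\le\|g\|_{(j_0)}$ and $\|\mathcal Tg''_{j_1}\|_{(k)}\le\|g\|_{(j_1)}$. With $b_j=\|g\|_{(j)}+\|g\|_{(j+1)}$, we have $\|h_j\|_\infty\le2^{-j}b_j$ and $V(h_j)\le2^{j+1}b_j$. The third bound gives $\|\mathcal Th_j\|_{(k)}\le6b_j$. Summing proves (4). ∎

We can now state the lower bound.

**Theorem 7** (Spillover Under Every Schedule)**.** *Suppose Assumption 5 holds, the defect is at most $\varepsilon\le c/\log m$, and $R\le c\min\{\rho_0,\,1/(\beta_S\log m)\}$. Then, for every schedule, the iterates stay within $20R$ of $\theta_0$ and converge to a point $\widehat\theta$ with $r(\widehat\theta)=0$ and*
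$$\|\widehat\theta-\theta_0-\Delta_{\rm lin}\|\le C\beta_SR^2\log m.\tag{5}$$
*If in addition*
$$R\le c\min\Big\{\frac{\gamma_{\rm ov}}{\Lambda\beta_S\log m},\ \frac{\gamma_{\rm ov}}{\beta}\Big\},\tag{6}$$
*then $\mathrm{Spill}(\widehat\theta)\ge\gamma_{\rm ov}^2R^2/8$.*

The proof needs a bound on the accumulated effect of curvature. For a matrix path $A$ and a vector path $u$, let $\mathcal I(A,u)_t=\sum_{s<t}A_s(u_{s+1}-u_s)$. The next lemma adapts the integration argument of Young (1936) to our norms.

**Lemma 8** (Accumulated Non-Linear Error)**.** *For every $k\ge0$,*
$$\|\mathcal I(A,u)\|_{(k)}\le30\,\|A\|_\infty\|u\|_{(k)}+30\cdot2^{-k}\sum_{j\ge k}\|A\|_{(j)}\|u\|_{(j)}.$$

*Proof.* First suppose $B$ is constant on each of at most $6\cdot4^j$ consecutive blocks of time, where $j\ge k$. Split $u=u'+u''$ optimally at scale $j$, and put $b=\|B\|_\infty\|u\|_{(j)}$. Then $V(\mathcal I(B,u'))\le2^jb$.

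The sum $\mathcal I(B,u'')$ telescopes on each block. From the start of a block up to and including the start of the next, it stays within $2^{1-j}b$ of its starting value. Freezing it at the start of each block gives a path with variation at most $12\cdot2^jb$ and error at most $2^{1-j}b$. Therefore
$$\|\mathcal I(B,u)\|_{(k)}\le15\cdot2^{j-k}\|B\|_\infty\|u\|_{(j)}.\tag{7}$$

Now split $A=A'+A''$ optimally at scale $j$. Open a new block whenever $A'$ is more than $4^{-j}V(A')$ from its value at the start of the current block, and freeze $A'$ on each block. This gives a path $A^{[j]}$ with at most $4^j+1$ blocks and $\|A-A^{[j]}\|_\infty\le2^{-j}\|A\|_{(j)}$. By (P1),
$$A^{[j]}\to A,\qquad\|A^{[k]}\|_\infty\le2\|A\|_\infty,\qquad\|A^{[j+1]}-A^{[j]}\|_\infty\le2^{1-j}\|A\|_{(j)}.$$
Apply (7) to each term of $A=A^{[k]}+\sum_{j\ge k}(A^{[j+1]}-A^{[j]})$. ∎

*Proof of Theorem 7.* **Step 1: a fixed-point equation.** Define
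$$\Delta_t=\theta_t-\theta_0,\qquad u_t=-\sum_{s<t}\eta_s\circ r_s,\qquad E_t=J(\theta_t)-J_0,\qquad z=\mathcal I(E^\top,u).$$
Summing (1) gives
$$\Delta=J_0^\top u+z.\tag{8}$$
Let $H=J_0J_0^\top-I$ and $q(v)=r(\theta_0+v)-r_0-J_0v$. Then $r_t=r_0+u_t+g_t$, where
$$g=Hu+J_0z+q(\Delta).$$
The recursion for $u$ reads $u_{t+1}=(\mathbf 1-\eta_t)\circ u_t-\eta_t\circ(r_0+g_t)$. Viewing $r_0$ as a constant path, we obtain
$$u=-\mathcal Tr_0-\mathcal Tg.\tag{9}$$

**Step 2: a bound uniform in time.** Let $\|x\|_\star=\sup_{k\ge0}2^{k/L}\|x\|_{(k)}$, which is at least $\|x\|_\infty$. By (3), $\|\mathcal Tr_0\|_{(k)}\le\min\{4,2^{L-k}\}R$. Hence $\|\mathcal Tr_0\|_\star\le8R$.

We show by induction on $T$ that, on the times $0,\dots,T$,
$$\|u\|_\star\le9R,\qquad\|\Delta\|_\star\le20R.\tag{10}$$
Both paths vanish for $T=0$. Assume (10) holds up to time $T$. The iterates so far lie in $\mathcal B(\theta_0,20R)\subseteq\mathcal B(\theta_0,\rho_0)$, and $q$ is $20\beta_SR$-Lipschitz on the ball of radius $20R$. By (P2),
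$$\|E\|_\star\le20\beta_SR,\qquad\|q(\Delta)\|_\star\le400\beta_SR^2.$$
Since $\sum_{l\ge j}2^{-2l/L}\le CL\,2^{-j/L}$, Lemma 8 gives
$$2^{j/L}\|z\|_{(j)}\le C\beta_SR^2\,(1+L2^{-j}).\tag{11}$$
Using $\|J_0\|\le2$, we get
$$2^{j/L}\|g\|_{(j)}\le9\varepsilon R+C\beta_SR^2\,(1+L2^{-j}).$$

The path $\mathcal Tg$ up to time $T+1$ depends only on $g$ up to time $T$. Also, $2^{k/L}\le2\cdot2^{j/L}$ when $|j-k|\le L$. So (9), (4) and (P4) give, up to time $T+1$,
$$\|u\|_\star\le8R+CL(\varepsilon R+\beta_SR^2)\le9R,$$
provided $c$ is small. Note that the terms $L2^{-j}$ sum to at most $2L$, so they cost no second logarithm.

Likewise, $z$ up to time $T+1$ depends on $E$ only up to time $T$. Thus (11) holds up to time $T+1$, and
$$\|z\|_\star\le CL\beta_SR^2\le R.\tag{12}$$
By (8), $\|\Delta\|_\star\le19R$. This completes the induction.

**Step 3: the limit.** By (10) and (P3), among any $4^k$ non-overlapping increments of $u$ or of $\Delta$, one has norm at most $40R\,2^{-k}$. Both sequences are therefore Cauchy, and $r_t$ converges. Each series $\sum_t\eta_{t,i}r_{t,i}$ converges while $\sum_t\eta_{t,i}=\infty$, so $r_t\to0$.

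Write $\widehat\Delta=\widehat\theta-\theta_0$. By (8) and (12), $\|\Pi_S^\perp\widehat\Delta\|\le CL\beta_SR^2$. The equation $r(\widehat\theta)=0$ gives $\Pi_S\widehat\Delta=\Delta_{\rm lin}-J_0^+q(\widehat\Delta)$. Together these prove (5).

**Step 4: spillover.** By Assumption 5 and Minkowski's inequality, $f_{\widehat\theta}$ differs from its linearization by at most $\frac\beta2\|\widehat\Delta\|^2$ in $L^2(D_{\rm eval})$. Since $\|\Delta_{\rm lin}\|\ge R/\sqrt2$,
$$\sqrt{2\,\mathrm{Spill}(\widehat\theta)}\ \ge\ \frac{\gamma_{\rm ov}R}{\sqrt2}-C\Lambda\beta_SR^2\log m-200\beta R^2\ \ge\ \frac{\gamma_{\rm ov}R}{2},$$
where the last step uses (6). ∎

## 4 Constructions

We now show that Theorem 7 is nearly best possible. Two ingredients are common to both examples.

**Evaluation Distribution.** Every smooth map $r:\mathbb R^n\to\mathbb R^m$ is the residual of the model $f_\theta(x,x')=\langle\theta,x\rangle+\langle r(\theta),x'\rangle$ on the examples $((0,e_i),0)$. Given an update $\widehat\Delta\ne0$, put $\nu=\widehat\Delta/\|\widehat\Delta\|$. Evaluate on $x'=0$ and $x\sim\mathcal N(0,I-\nu\nu^\top)$. Then
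$$\beta=0,\qquad\Lambda=1,\qquad\gamma_{\rm ov}=\|\Pi_S^\perp\nu\|,\qquad\mathrm{Spill}(\theta_0+\widehat\Delta)=0.\tag{13}$$

**A Discrete Hilbert Transform.** For $B\ge2$, define
$$U_{ij}=\frac1{B\sin\big(\pi(i-j+\frac12)/B\big)},\qquad0\le i,j<B.\tag{14}$$
This matrix is orthogonal. Indeed, with $\xi=i-j+\frac12$,
$$\frac1B\sum_{l=0}^{B-1}e^{2\pi\mathrm il\xi/B}=\mathrm i\,e^{-\pi\mathrm i\xi/B}\,U_{ij}.$$
The left side is the matrix of inner products between two orthonormal Fourier bases. The phase on the right is a row phase times a column phase.

The entry $U_{ij}$ is positive exactly when $j\le i$. Every row of the entrywise absolute value $|U|$ has the same sum
$$\lambda\ \ge\ \sum_{l=0}^{B-1}\frac1{\pi(l+1/2)}\ \ge\ \frac{\ln B}\pi .$$

### 4.1 The Logarithm in the Edit Size Is Necessary

**Proposition 9.** *For every $m\ge2$ and all sufficiently small $b>0$, there is an instance with defect $0$, $R=\Lambda=1$, $\rho_0=\infty$, $\beta=0$, $\beta_S=b$ and $\gamma_{\rm ov}\ge cb\log m$, on which cyclic SGD with step size $1$ fits the examples with zero spillover.*

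Thus the first condition in (6) is sharp up to its constant.

*Proof.* Take $B=m$, $\theta=(\phi,z)\in\mathbb R^m\times\mathbb R$, $\theta_0=0$, and
$$r(\phi,z)=\phi+bzU\phi-\mathbf 1/\sqrt m .$$
The Jacobian $[\,I+bzU,\ bU\phi\,]$ is $b$-Lipschitz. In this proof, $O(\cdot)$ refers to $b\to0$ with $m$ fixed.

During the first pass, step $i$ sets $\phi_i=m^{-1/2}+O(b)$ and adds $\frac bm\sum_{j<i}U_{ij}+O(b^2)$ to $z$. The first-order terms sum to at least
$$\frac bm\sum_{l=1}^{m-1}\frac{m-l}{\pi(l+1/2)}\ \ge\ cb\log m.$$
After this pass, $r=O(b)$ and $J=[I,0]+O(b)$. Apply (5) from that point. The remaining movement is $-J^+r+O(b^3)$, which has norm $O(b)$ and $z$-coordinate $O(b^2)$. Hence $\|\widehat\Delta\|=1+O(b)$ and $\|\Pi_S^\perp\widehat\Delta\|\ge cb\log m$. Now use (13). ∎

### 4.2 Above the Threshold, the Order Selects the Solution

**Theorem 10** (Steering by Order Alone)**.** *Let $0<\varepsilon\le1/2$, and let $N,m,n$ be integers with*
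$$N\ge C,\qquad m\ge\varepsilon^{-C/\varepsilon}\log N,\qquad m<n\le m+N.$$
*There is a smooth model with $n$ parameters and $m$ examples that has defect at most $\varepsilon$, $\frac14\le R\le5$, $\rho_0=2N$ and $\beta_S\le1/N$, with the following property. For every $\eta\in(0,1]$ and every $\zeta\perp\mathrm{Im}(\Pi_S)$ with $\|\zeta\|\le N$, SGD with step size $\eta$ in some order stays in $\mathcal B(\theta_0,\rho_0)$ and converges to a point $\widehat\theta$ with*
$$r(\widehat\theta)=0,\qquad\|\widehat\theta-\theta_0-\Delta_{\rm lin}-\zeta\|\le1/N.$$

For $\varepsilon=3C\ln\ln m/\ln m$ and large $m$, we have $\varepsilon^{-C/\varepsilon}\le m^{1/3}$. We may then take $N=\lceil e^{\sqrt m}\rceil$, as in Theorem 1.

**Corollary 11.** *For this model and each $\eta\in(0,1]$, there is an evaluation distribution with $\gamma_{\rm ov}\ge1/10$, $\Lambda=1$ and $\beta=0$ on which SGD has spillover $0$ in one order and $\Omega(N^2)$ in another. GD with a small step size has spillover $\Omega(1)$.*

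*Proof.* Take a unit vector $\zeta\perp\mathrm{Im}(\Pi_S)$ and apply (13) to the resulting update. Since $1/5\le\|\Delta_{\rm lin}\|\le5\sqrt2$, we have $\|\Pi_S^\perp\nu\|\ge1/10$ and $\|(I-\nu\nu^\top)\zeta\|\ge\|\Pi_S\nu\|\ge c$. The order for $N\zeta$ therefore has spillover $\Omega(N^2)$. The claim for GD is (2). ∎

The core of the construction is a linear system whose iterates can be made to oscillate for a very long time. A *stage* is the orthogonal projection onto the solution set of some subset of the equations.

**Lemma 12** (Oscillation with Nearly Orthogonal Equations)**.** *Let $0<\varepsilon\le1/2$ and $k\ge1$. There are*

- *a square system $A\phi=y$ of size at most $k\varepsilon^{-C/\varepsilon}$, with $\|AA^\top-I\|\le\varepsilon$;*
- *a point $\phi_0$ with $\frac14\le\|A\phi_0-y\|\le5$; and*
- *a $\sqrt2$-Lipschitz affine function $h$ with $h(\phi_0)=0$,*

*such that, along some finite sequence of stages from $\phi_0$, the value of $h$ goes from $0$ to $1$ and back at least $2^{k-1}$ times. Each stage changes $h$ by at most $2^{-k}$.*

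We prove the lemma in Section 4.3. One additional non-linear example converts the oscillation into drift.

*Proof of Theorem 10.* **The model.** Apply Lemma 12 with the least $k$ such that $2^{k-1}\ge N^{11}$. Pad the system to size $m-1$ with already satisfied equations $\phi_i=0$ on new coordinates. Let $\phi^*$ be its solution.

One of $[\frac18,\frac38]$ and $[\frac58,\frac78]$ is at distance at least $\frac18$ from $h(\phi^*)$. Call it $I_0$. Put $p=n-m$, and divide $I_0$ into $2p$ equal intervals. Let $\chi_j$ be a rescaled copy of a fixed smooth bump, supported in the $j$th interval and equal to $1$ on its middle half.

Take $\theta=(\phi,w,z)\in\mathbb R^{m-1}\times\mathbb R\times\mathbb R^p$ and $\theta_0=(\phi_0,0,0)$. The first $m-1$ residuals are $A\phi-y$. With $\mu=N^{-5}$, the last residual is
$$w+\mu\sum_{j=1}^p\Big[\chi_j(h(\phi))\,(z_j-2N)+\chi_{p+j}(h(\phi))\,(z_j+2N)\Big].$$
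At $\theta_0$ it vanishes, and its gradient is the unit vector in the $w$ direction. So the defect and $R$ are as claimed, the tangent space is $\{z=0\}$, and $\Delta_{\rm lin}=(\phi^*-\phi_0,0,0)$. On $\mathcal B(\theta_0,2N)$, the Hessian of the last residual has norm $O(\mu p^2N)=O(N^{-2})$. Thus $\beta_S\le1/N$.

**Simulating stages.** An SGD step on a linear equation is a relaxed projection with parameter in $(0,3/2]$. Such maps are nonexpansive, and cycling through a subset of the equations converges to the corresponding stage. There are finitely many stages, so finitely many steps reproduce all their endpoints to within $1/(100N)$. These steps do not change $(w,z)$.

In each oscillation, some simulated endpoint has $h(\phi)$ within $3/(100N)<1/(32p)$ of the center of any chosen bump. That bump is locally equal to $1$ there. At the end of the oscillation, all bumps are locally $0$. In both situations, a step on the last example leaves $\phi$ unchanged and acts on $(w,z)$ as a relaxed projection.

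**One oscillation.** Suppose $w=0$. Pause at bump $j$ and repeat the last example. In the limit, this projects onto $\{w+\mu(z_j-2N)=0\}$, and so divides $z_j-2N$ by $1+\mu^2$. At the end of the oscillation, repeat the last example again to reset $w$ to $0$. Using bump $p+j$ instead divides $z_j+2N$ by $1+\mu^2$.

Starting from $z_j=0$, repetitions of either operation move $z_j$ monotonically, in increments of at most $2N\mu^2$. After $\mu^{-2}=N^{10}$ repetitions we would have $|z_j|\ge N$. Hence $pN^{10}\le2^{k-1}$ oscillations bring every $z_j$ within $2N^{-9}$ of $\zeta_j$, without overshooting. Truncating the repetitions of the last example adds an arbitrarily small error. So we reach $\|z-\zeta\|\le1/N$ in finitely many steps.

**Convergence.** Cycle through the linear examples until $\|\phi-\phi^*\|\le1/100$, and then cycle through all examples forever. From then on $h(\phi)$ stays outside $I_0$. Thus $z$ is fixed, $w\to0$ and $\phi\to\phi^*$.

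Throughout training, $\|\phi-\phi^*\|$ is nonincreasing, so $\|\phi-\phi_0\|\le15$. Also $\|(w,z)\|\le N+1$. All iterates therefore lie in $\mathcal B(\theta_0,2N)$. ∎

### 4.3 Proof of the Oscillation Lemma

The system has two parts. A *pump* produces a large number of tiny oscillations. A chain of *gearboxes* combines them into large ones without any decrease of its own potential.

**Coordinates.** We construct a quadratic function $\mathcal Q(u)$ whose Hessian $G$ satisfies $\|G-I\|\le\varepsilon$. Set $A=G^{1/2}$, $\phi=Au$ and $y=-\nabla\mathcal Q(0)$, so that $A\phi-y=\nabla\mathcal Q(u)$. A stage then minimizes $\mathcal Q$ over a subset of the coordinates of $u$.

**Parameters.** Let $\delta=\varepsilon/9$. Let $B$ be the least power of two with $\ln B\ge2\pi/\delta$, so that the matrix (14) has $\delta\lambda\ge2$. Put
$$D=\lceil\log_2(4/\delta^3)\rceil,\qquad M=B^D,\qquad P=4M.$$
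Then $P\le\varepsilon^{-C/\varepsilon}$. We may assume $k\ge\log_2P$, since raising $k$ to this value changes only the constant $C$. Write $F$ for an orthogonal Hadamard matrix, of size $P$ or $M$ according to context.

**The Pump.** Its coordinates are $p_0,\dots,p_k\in\mathbb R^P$, all initially zero. For a number $a_0>0$ chosen below, set
$$v_0=p_0-a_0\mathbf 1,\qquad v_j=p_j-\delta Fp_{j-1}\quad(j\ge1),\qquad\mathcal Q_{\rm pump}=\tfrac12\sum_{j=0}^k\|v_j\|^2.$$
Define $a_{j+1}=a_j\delta/((1+\delta^2)\sqrt P)$.

The procedure $\mathrm{Relax}(j)$ is called when all entries of $v_j$ have absolute value $a_j$ and $v_l=0$ for $l>j$. It has two parts.

1. If $j<k$, then for each $i=1,\dots,P$, minimize over the single coordinate $p_{j,i}$ and call $\mathrm{Relax}(j+1)$.
2. Minimize jointly over $p_j,\dots,p_k$. This sets $v_j=\dots=v_k=0$.

The procedure does not change $v_l$ for $l<j$. When $p_{j,i}$ is updated in part 1, the derivative in this coordinate is $v_{j,i}=\pm a_j$ and the second derivative is $1+\delta^2$. The update leaves the other entries of $v_j$ unchanged and gives every entry of $v_{j+1}$ absolute value $a_{j+1}$. So each recursive call is valid.

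Running $\mathrm{Relax}(0)$ makes $P^k$ calls to $\mathrm{Relax}(k)$. The first entry of $v_k$ is $\pm a_k$ at the start of each such call, and is $0$ after every other stage. Let $s_0$ be this entry or its negative. For one of the two choices, $s_0$ completes at least $P^k/2$ cycles $0\to a_k\to0$.

**Attaching a Network.** Add layers $\ell=1,2,\ldots$, with weight matrices $\|W_\ell\|\le1$ and bias vectors $b_\ell$. Layer $\ell$ has coordinates $u_\ell^+,u_\ell^-\in\mathbb R^M$ and output $s_\ell=u_\ell^++u_\ell^-$. Define
$$\mathcal Q=\mathcal Q_{\rm pump}+\sum_\ell\Big(\tfrac12\big\|u_\ell^+-u_\ell^--\delta W_\ell s_{\ell-1}+b_\ell\big\|^2+\langle u_\ell^+,u_\ell^-\rangle\Big).\tag{15}$$
Without the terms involving $\delta$, the Hessian is $I$. The pump changes it by at most $2\delta+\delta^2$. The maps $u\mapsto(u_\ell^+-u_\ell^-)_\ell$ and $u\mapsto(W_\ell s_{\ell-1})_\ell$ have norm at most $\sqrt2$, so the layers change it by at most $4\delta+2\delta^2$. Thus $\|G-I\|\le9\delta=\varepsilon$.

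Give each unit a sign $\sigma\in\{+,-\}$, and call its coordinate $u^\sigma$ *active*. We maintain the invariant that all inactive coordinates are zero and
$$s_\ell=\sigma_\ell\circ(\delta W_\ell s_{\ell-1}-b_\ell).\tag{16}$$
At such a point, every squared term in the sum in (15) vanishes. The derivative of $\mathcal Q$ in an active coordinate equals its inactive twin, which is zero. The derivatives in the pump coordinates are those of $\mathcal Q_{\rm pump}$.

We add all active coordinates to each stage of the pump. By strict convexity, the pump then moves exactly as before, and the layers follow according to (16). Between stages, we may flip the sign of any unit whose output is zero, since both of its coordinates vanish. It remains to design the network (16) and its sign flips.

**One Gearbox.** Suppose a scalar input $s$ cycles between $0$ and $a$. We flip signs only when $s$ is at one of these two values, so its values in between do not matter.

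A gearbox has $D+2$ layers, numbered locally. It runs in rounds $t=0,\dots,M-1$, each using one input cycle. Index its units by $i\in\{0,\dots,M-1\}$. Write $i_1,\dots,i_D$ for the base-$B$ digits of $i$, least significant first, and identify $\mathbb R^M$ with $(\mathbb R^B)^{\otimes D}$ accordingly.

*Layer 1* has weights $\mathbf 1/\sqrt M$ and no bias. At the start of round $t$ its output is zero, and we set its signs to those of $Fe_t$. During the round its output is $\delta sFe_t$.

*Layer 2* has weights $F^\top$, bias $\delta^2a\mathbf 1$ and initial signs $+$. In round $t$ its output is $\sigma\circ(\delta^2se_t-\delta^2a\mathbf 1)$. Unit $t$ vanishes when $s=a$, and we flip it then. Over the whole round, the output changes by $2a\delta^2e_t$.

*Layer $2+j$*, for $1\le j\le D$, applies $U$ to the $j$th tensor factor. During round $t$, unit $i$ has sign $+$ exactly when
$$\lfloor t/B^{j-1}\rfloor\le\lfloor i/B^{j-1}\rfloor.$$
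Each unit starts with sign $+$ and flips at most once, between rounds. Proceeding layer by layer, choose its bias so that its output is zero at the end of its last round with sign $+$. This makes the flip legal.

We claim that, for $0\le j\le D$, round $t$ changes the output of layer $2+j$ by
$$2a\delta^{2+j}\ |U|e_{t_1}\otimes\cdots\otimes|U|e_{t_j}\otimes e_{t_{j+1}}\otimes\cdots\otimes e_{t_D}.\tag{17}$$
We have checked the case $j=0$. For the inductive step, apply $\delta U$ to the $j$th factor of the formula for $j-1$. The result is supported on indices that agree with $t$ in all digits above $j$. On these indices, the sign of unit $i$ is $+$ exactly when $t_j\le i_j$. This is the sign of $U_{i_jt_j}$, which proves (17).

Summed over all rounds, (17) equals $2a\delta^2(\delta\lambda)^j\mathbf 1$. Define the scalar output of the gearbox to be the inner product of its last layer with $\mathbf 1/\sqrt M$, minus the initial value of this inner product. Over the $M$ rounds it goes from $0$ to $\Gamma a$, where
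$$\Gamma=2\sqrt M\,\delta^2(\delta\lambda)^D\ \ge\ 4\sqrt P/\delta.\tag{18}$$
The state of a gearbox is determined by its signs and its input. So the same flips are legal in reverse order, and they restore the initial state in $M$ more input cycles. A gearbox therefore turns $2M$ cycles of amplitude $a$ into one cycle of amplitude $\Gamma a$.

**The Chain.** Connect $k$ gearboxes in series, the first with input $s_0$. At each junction the weight matrix is $\mathbf 1\mathbf 1^\top/M$, which has norm $1$, and the bias absorbs the subtracted initial value. Let $h$ be the output of the last gearbox. It completes at least
$$\frac{P^k/2}{(2M)^k}=2^{k-1}$$
cycles. By (18), their amplitude is $\Gamma^ka_k\ge2^ka_0$. Choose $a_0$ to make the amplitude $1$, so that $a_0\le2^{-k}$.

The function $h$ is $1$-Lipschitz in $u$, and hence $\sqrt2$-Lipschitz in $\phi$. With the signs fixed, (16) makes $h$ a $1$-Lipschitz function of $s_0$. So each stage changes $h$ by at most $a_k\le2^{-k}$.

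**The Initial Residual.** The pump contributes norm $a_0\sqrt P\le1$ to $\nabla\mathcal Q$. Layer $\ell$ contributes norm $\|s_\ell\|$, through its inactive coordinates.

Consider a gearbox with input amplitude $a$. Its first layer starts at zero. By (17), each unit of layer $2+j$ is nondecreasing from round to round, with total increase $2a\delta^2(\delta\lambda)^j$. By construction, zero lies between its initial and final values. The initial output of this layer therefore has norm at most $2^{j-D}\Gamma a$, and the gearbox contributes at most $2\Gamma a$.

The output amplitudes of the gearboxes, from last to first, are $1,\Gamma^{-1},\Gamma^{-2},\ldots$, and $\Gamma\ge2$. So the chain contributes at most $4$, and $\|A\phi_0-y\|\le5$.

Finally, stages do not increase the distance to the solution, which is initially at most $\sqrt2\,\|A\phi_0-y\|$. Since $h$ is $\sqrt2$-Lipschitz and moves by $1$, we get $\|A\phi_0-y\|\ge1/4$. ∎

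**Remark 13** (Long Trajectories Below the Threshold)**.** Use the pump alone, with $P$ a power of two in $[16/\delta^2,32/\delta^2]$ and $a_0=P^{-1/2}$. Then $R=1$, the defect is at most $3\delta$, and $m=(k+1)P$. The trajectory has length at least $cP^ka_k\ge c\,2^k/\sqrt P$. For $\delta$ of order $1/\log m$, this is $\exp(\Omega(m/\log^2m))$. Thus trajectories covered by Theorem 7 can be almost exponentially long.

## 5 Conclusion and Limitations

For nearly orthogonal examples, tangent-space overlap forces spillover under every schedule, and the logarithmic loss in the edit size is optimal. Once the defect is allowed to reach order $\log\log m/\log m$, the same conclusion fails even at curvature $e^{-\sqrt m}$.

A factor of $\log\log m$ remains between the two thresholds. Our results concern scalar outputs, squared loss and updates of the form (1), so they do not cover momentum or Adam. The counterexample uses a designed model and a very long order, and says nothing about typical shuffles. Whether the gradients of real pre-trained models have small defect is an empirical question that we do not address.

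## A Related Work

**Spillover and Lazy Training.** The closest work is Awasthi et al. (2026). We use their definitions, and Step 4 of the proof of Theorem 7 follows their passage from parameter movement to spillover. Lazy-training analyses cover gradient flow (Chizat et al., 2019) and SGD with random sampling (Oymak and Soltanolkotabi, 2019). Theorem 7 needs a stronger conditioning hypothesis than these works. In return it holds for all schedules at once, with no bound on the number of steps or on the gaps between visits.

**Data Order.** Shumailov et al. (2021) demonstrate attacks that only reorder the training data. Sweeney (2026) uses the Lie bracket of two gradient fields to predict the effect of swapping updates. Our results concern how far such second-order effects can accumulate over an entire run.

**Projections in Arbitrary Order.** Güntürk and Thao (2023) prove that trajectories of relaxed projections onto finitely many subspaces of $\mathbb R^n$ have bounded length. By Remark 13, length bounds cannot give (5). Kirchheim et al. (2009) study whether an orbit whose squared steps have small sum must have small diameter. Chazan and Miranker (1969) prove convergence of linear relaxation under arbitrary schedules and bounded delays when $|J_0J_0^\top-I|$ has spectral radius below one. For random unit vectors in $\mathbb R^d$, that condition needs $d$ of order $m^2$, whereas ours needs $d$ of order $m\log^2m$.

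**Sources of the Techniques.** The logarithm has the same origin as the norm of triangular truncation (Kwapień and Pełczyński, 1970), which Oswald (1994) used to analyze cyclic relaxation. The dyadic decomposition in Lemma 6 is in the spirit of the Rademacher–Menshov inequality. The network (16) follows a complementary pivoting path, and Murty (1978) showed that such paths can be exponentially long. The gearbox borrows two ideas from quantum query algorithms. Its first layers use the Hadamard decoding of Bernstein and Vazirani (1997). Its later layers use the logarithmic gain of one query in ordered search (Farhi et al., 1999).

## B Evaluating the Conditions in a Representative Setting

Let $x_1,\dots,x_m$ be independent and uniform on the unit sphere of $\mathbb R^d$, with $d\ge Cm\log^2m$. Let $X$ have rows $x_i^\top$.

With probability at least $1-2e^{-m/2}$, all singular values of a standard Gaussian $m\times d$ matrix lie in $[\sqrt d-2\sqrt m,\sqrt d+2\sqrt m]$ (Davidson and Szarek, 2001). Its row norms then lie in the same interval. Normalizing the rows gives
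$$\|XX^\top-I\|\le C\sqrt{m/d}\le c/\log m.$$
We work on this event.

### B.1 Fine-tuning the first layer

Let $f_W(x)=\Psi(Wx)$, where $\Psi$ is any frozen differentiable network. The gradient at $x_i$ is $\nabla\Psi(W_0x_i)\,x_i^\top$, which we assume is nonzero. The normalized gradients have Gram matrix $C_\Psi\circ XX^\top$, where $C_\Psi$ is positive semidefinite with unit diagonal.

By Schur's inequality, entrywise multiplication by such a matrix does not increase the operator norm. After normalization, the defect is therefore
$$\|C_\Psi\circ(XX^\top-I)\|\le c/\log m,$$
whatever the pre-trained weights are.

### B.2 Two-layer networks

Take $f_W(x)=N^{-1/2}\sum_{j=1}^N\pm\varphi(\langle w_j,x\rangle)$, with fixed signs, $\frac12\le\varphi'\le1$ and $|\varphi''|\le1$. Suppose $D_{\rm eval}$ is supported in the unit ball. Then $\Lambda\le1$, $\beta\le N^{-1/2}$ and $\rho_0=\infty$. For a unit vector $v\in\mathbb R^m$,
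$$\|(J(W)-J(W'))^\top v\|^2\le\frac{\|X\|^2}N\sum_{j,i}v_i^2\langle w_j-w_j',x_i\rangle^2\le\frac{\|X\|^2}N\|W-W'\|_F^2 .$$
The gradients at the examples have norms in $[\frac12,1]$. Normalizing them keeps all step sizes in $[0,1]$, multiplies $R$ by a factor in $[1,2]$, and gives $\beta_S\le4/\sqrt N$.

Theorem 7 now shows that, for any pre-trained weights and every schedule,
$$N\ge\frac{CR^2\log^2m}{\gamma_{\rm ov}^2}\quad\Longrightarrow\quad\mathrm{Spill}(\widehat\theta)\ge\frac{\gamma_{\rm ov}^2R^2}8.$$
If each initial residual is $O(1)$ and the overlap is constant, then width and input dimension of order $m\log^2m$ suffice.
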